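\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dom}{\operatorname{dom}}

\title{A Nearest-Point Proof That the Rockafellar--Wets Example Has a Discontinuous Proximal Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Jasper and Wang proved that every proximal mapping of the Rockafellar--Wets function $|x|(1+\sin(1/x))$ is multivalued and discontinuous at points arbitrarily close to the origin. We give a short proof by reading proximal points as nearest points on a plane curve. It needs the intermediate value theorem and three values of the function, and no result from set-valued analysis. We also shorten the proof of their theorem on corrected examples, and supply a hypothesis that its statement requires.
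\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} Primary 49J53; Secondary 90C26.

\noindent\textbf{Keywords:} Moreau envelope, nearest point, prox-regular function, proximal mapping.

\section{Introduction}

Prox-regularity, introduced in \cite{PR}, lets a nonconvex function keep locally the good behavior of two constructions from convex analysis.

\begin{definition} (Moreau envelope and proximal mapping).
Given $g:\RR\to\RR$ and $\lambda>0$, put
\begin{align*}
e_\lambda g(x)&:=\inf_w\Big\{g(w)+\frac{(w-x)^2}{2\lambda}\Big\},\\
P_\lambda g(x)&:=\operatorname*{arg\,min}_w\Big\{g(w)+\frac{(w-x)^2}{2\lambda}\Big\}.
\end{align*}
\end{definition}

The next statement is contained in \cite[Proposition 13.37]{RW}. We quote it only as motivation.

\begin{fact}\label{f:rw}
Let $g:\RR\to\RR$ be lsc, bounded below, and prox-regular at $\bar x$ for $\bar v=0$. If $\lambda>0$ is small enough, then near $\bar x$ the mapping $P_\lambda g$ is single-valued and Lipschitz, and $e_\lambda g$ has a Lipschitz derivative.
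\end{fact}

To show that the converse fails, Rockafellar and Wets \cite[page 618]{RW} proposed the continuous, nonnegative function
\begin{equation}\label{e:f}
f(x):=\begin{cases}|x|\big(1+\sin\frac1x\big),&x\ne0,\\ 0,&x=0.\end{cases}
\end{equation}
Jasper and Wang \cite[Theorem 3.8]{JW} discovered that $f$ cannot serve this purpose: whatever $\lambda>0$ is, each neighborhood of $0$ contains a point where $P_\lambda f$ is both multivalued and discontinuous. Our aim is a simpler proof of their theorem.

The proof in \cite{JW}, the only one we know of, has three ingredients. The first is an abstract theorem on set-valued mappings with a disconnected graph. The second is a chain of five lemmas that finds gaps in the range of $P_\lambda f$. The third is the general theory of \cite{RW}, by which $P_\lambda f$ is nonempty-valued, monotone, outer semicontinuous and locally bounded. There are also global criteria, due to Wang \cite{W} and to Chen, Wang and Planiden \cite[Proposition 4.6]{CWP}, under which a proximal mapping that is single-valued everywhere forces $f+|\cdot|^2/(2\lambda)$ to be convex. These rest on conjugate duality and do not by themselves say where single-valuedness fails.

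We use none of these results. The set $P_\lambda f(x)$ records the points of the graph of $\sqrt{2\lambda f}$ that are nearest to $(x,0)$. We cut this curve at a high point and slide $(x,0)$ along the axis until the two pieces are equally far away. Both conclusions can be read off at that position. From \cite{JW} we keep the ideas of trapping a jump between two zeros of $f$ and of stopping at a first crossing. The geometric devices are also old. Turning an additive weight into a squared height is a standard way to relate power diagrams to Voronoi diagrams, and the equidistant set of two closed sets is a classical object; see \cite{A} and \cite{PS}, respectively, for background.

Section~\ref{s:prelim} fixes the terminology. Section~\ref{s:main} proves a three-point criterion (Theorem~\ref{t:three}) and deduces the theorem of Jasper and Wang (Theorem~\ref{t:main}); these two proofs are the whole argument. Section~\ref{s:corrected}, which is independent of them, treats the corrected examples of \cite{JW}.

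\textbf{Setup and notation:} The letter $f$ is reserved for \eqref{e:f}, the norm $\|\cdot\|$ is Euclidean, and lsc stands for lower semicontinuous. A set-valued mapping $S$ has graph $\gph S$ and domain $\dom S$, and it is \emph{multivalued} at $x$ when $S(x)$ has at least two elements.

\section{Definitions and preliminaries}\label{s:prelim}

The following notions are those of \cite{RW} and \cite{JW}.

\begin{definition} (continuity of set-valued mappings).
A mapping $S:\RR^n\rightrightarrows\RR^n$ is \emph{inner semicontinuous} (isc) at $\bar x$ if, whenever $v\in S(\bar x)$ and $x^\nu\to\bar x$, one can choose $v^\nu\in S(x^\nu)$ for large $\nu$ so that $v^\nu\to v$. It is \emph{outer semicontinuous} at $\bar x$ if $x^\nu\to\bar x$ and $S(x^\nu)\ni v^\nu\to v$ imply $v\in S(\bar x)$. \emph{Continuity} means that both properties hold.
\end{definition}

\begin{definition} (Lipschitz mappings).
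We call $S$ \emph{Lipschitz} on $X$ if its values there are nonempty and closed and, for some $\kappa>0$ and all $x,x'\in X$, each point of $S(x)$ is within $\kappa\|x-x'\|$ of a point of $S(x')$.
\end{definition}

Taking $x=\bar x$ and $x'=x^\nu$ shows that a mapping which is Lipschitz on an open set is isc at each point of that set. Besides the intermediate value theorem, the main proof uses only the following consequence of compactness and the triangle inequality.

\begin{fact}\label{f:dist}
The distance from a point $p\in\RR^2$ to a nonempty closed subset of $\RR^2$ is attained, and it depends continuously on $p$.
\end{fact}

The last definition is needed only in Section~\ref{s:corrected}.

\begin{definition} (subgradients and prox-regularity).
Let $g:\RR\to\RR$. We write $v\in\hat\partial g(\bar x)$ if $g(x)\ge g(\bar x)+v(x-\bar x)+o(|x-\bar x|)$. We write $v\in\partial g(\bar x)$ if $v$ is a limit of $v^\nu\in\hat\partial g(x^\nu)$ with $x^\nu\to\bar x$ and $g(x^\nu)\to g(\bar x)$. The function $g$ is \emph{prox-regular} at $\bar x$ for $\bar v\in\partial g(\bar x)$ if it is locally lsc at $\bar x$ and, for some $\varepsilon>0$ and $\rho\ge0$,
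\begin{equation}\label{e:pr}
g(x')\ge g(x)+v(x'-x)-\frac\rho2(x'-x)^2
\end{equation}
whenever $v\in\partial g(x)$ and the four numbers $|x'-\bar x|$, $|x-\bar x|$, $|v-\bar v|$ and $g(x)-g(\bar x)$ are less than $\varepsilon$.
\end{definition}

\section{The proximal mapping of the Rockafellar--Wets function}\label{s:main}

We first show that any sufficiently high bump between two zeros makes a proximal mapping jump.

\begin{theorem}\label{t:three}
Let $g:\RR\to[0,\infty)$ be continuous and let $\lambda>0$. Suppose that $a<m<b$ satisfy
\begin{equation}\label{e:bump}
g(a)=g(b)=0\qquad\text{and}\qquad 8\lambda\,g(m)>(b-a)^2 .
\end{equation}
Then $P_\lambda g$ is multivalued and not isc at some $\bar x\in(a,b)$.
\end{theorem}

\begin{proof}
Consider the plane curve $\gamma(w):=\big(w,\sqrt{2\lambda g(w)}\big)$. Since
\[
\|\gamma(w)-(x,0)\|^2=2\lambda\Big(g(w)+\frac{(w-x)^2}{2\lambda}\Big),
\]
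we have $w\in P_\lambda g(x)$ exactly when $\gamma(w)$ is a point of the curve nearest to $(x,0)$.

Let $L(x)$ and $R(x)$ be the distances from $(x,0)$ to the pieces $\gamma((-\infty,m])$ and $\gamma([m,\infty))$. The pieces are closed because $g$ is continuous, so Fact~\ref{f:dist} applies. As $\gamma(a)=(a,0)$ and $\gamma(b)=(b,0)$, we have $L(a)=0<R(a)$ and $R(b)=0<L(b)$. Hence the continuous function $L-R$ has a smallest zero $\bar x$ in $(a,b)$, and $L<R$ on $[a,\bar x)$.

Since $L(\bar x)=R(\bar x)$, each piece contains a point of the curve nearest to $(\bar x,0)$. Thus there are $u,v\in P_\lambda g(\bar x)$ with $u\le m\le v$. But $\gamma(m)$ is not a nearest point: its height exceeds $(b-a)/2$ by \eqref{e:bump}, while $\gamma(a)$ or $\gamma(b)$ is within $(b-a)/2$ of $(\bar x,0)$. So $u<m<v$, and $P_\lambda g$ is multivalued at $\bar x$.

For $x\in[a,\bar x)$, the inequality $L(x)<R(x)$ gives $P_\lambda g(x)\subseteq(-\infty,m)$. Points of these sets cannot tend to $v>m$ as $x\uparrow\bar x$, so $P_\lambda g$ is not isc at $\bar x$.
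\end{proof}

For $f$ we can take $a=0$, a small positive zero $b$, and their midpoint.

\begin{theorem}[Jasper and Wang]\label{t:main}
Let $\lambda>0$ and let $f$ be the function \eqref{e:f}. Every neighborhood of $0$ contains a point at which $P_\lambda f$ is multivalued and not isc, hence not continuous. In particular, $P_\lambda f$ is not Lipschitz on any neighborhood of $0$.
\end{theorem}

\begin{proof}
Given $\delta>0$, let $m:=1/((4n+3)\pi)$, with the positive integer $n$ so large that $m<2\lambda$ and $2m<\delta$. Then $\sin\frac1m=0$ and $\sin\frac1{2m}=-1$, so
\[
f(0)=f(2m)=0\qquad\text{and}\qquad 8\lambda f(m)=8\lambda m>(2m)^2 .
\]
By Theorem~\ref{t:three}, $P_\lambda f$ is multivalued and not isc at a point of $(0,2m)\subseteq(-\delta,\delta)$. It is therefore not Lipschitz on $(-\delta,\delta)$.
\end{proof}

The argument in \cite{JW} also places a jump between the consecutive zeros $\ell_n$ and $\ell_{n-1}$ for all large $n$, where $\ell_n:=2/((4n+3)\pi)$. Another choice of three points recovers this, with an explicit threshold.

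\begin{corollary}
Let $\lambda>0$, and let $n$ be a positive integer with $32\pi\lambda n^3\ge1$. Then $P_\lambda f$ is multivalued and not isc at some point of $(\ell_n,\ell_{n-1})$.
\end{corollary}

\begin{proof}
The point $m:=2/((4n+1)\pi)$ lies in $(\ell_n,\ell_{n-1})$. It satisfies $f(m)=2m$ and $m<1/(2\pi n)\le16\lambda n^2$. Moreover,
\[
\ell_{n-1}-\ell_n=\frac{8}{\pi(4n+3)(4n-1)}<\frac{8}{4\pi n(4n+1)}=\frac mn .
\]
Thus $(\ell_{n-1}-\ell_n)^2<m^2/n^2<16\lambda m=8\lambda f(m)$, and Theorem~\ref{t:three} applies.
\end{proof}

\begin{remark}
The conclusion of Fact~\ref{f:rw} about the envelope fails at the same points $\bar x$. If $w\in P_\lambda f(\bar x)$, the parabola $x\mapsto f(w)+(w-x)^2/(2\lambda)$ lies above $e_\lambda f$ and touches it at $\bar x$. A derivative of $e_\lambda f$ at $\bar x$ would therefore equal $(\bar x-w)/\lambda$ for two different values of $w$.
\end{remark}

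\begin{remark}
We have not needed the abstract result \cite[Theorem 3.1 and Corollary 3.2]{JW}, but its proof can be condensed in the same style. Let $S:\RR^n\rightrightarrows\RR^n$ have a closed graph and a convex domain, and map bounded sets to bounded sets. Let $\gph S=A\cup B$ with $\overline A\cap B=A\cap\overline B=\varnothing$. Suppose that $x_0,x_1\in\dom S$ and that $B$ meets $\{x_1\}\times\RR^n$ but not $\{x_0\}\times\RR^n$. The assertion is that $S$ is multivalued and not isc at some $x_t:=(1-t)x_0+tx_1$ with $t\in[0,1]$.

The hypotheses make $A$ and $B$ closed. Let $T_A$ be the set of $t\in[0,1]$ with $(x_t,y)\in A$ for some $y$, and define $T_B$ likewise. These sets cover $[0,1]$, and they are compact, being projections of compact sets of pairs $(t,y)$. Hence $s:=\min T_B$ is positive and lies in the closure of $[0,s)\subseteq T_A$, so in $T_A$. We obtain $(x_s,u)\in A$ and $(x_s,v)\in B$, and $u\ne v$. If $S$ were isc at $x_s$, letting $t\uparrow s$ would put $(x_s,v)$ in $\overline A\cap B=\varnothing$.
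\end{remark}

\section{A Lipschitz proximal mapping does not force prox-regularity}\label{s:corrected}

Jasper and Wang repair the example by imposing linear growth. The next result is \cite[Theorem 4.1]{JW} with right continuity at $0$ added in \ref{h:1}; Remark~\ref{r:need} shows that this hypothesis cannot be dropped. The proof is a shortened form of theirs.

\begin{theorem}\label{t:corrected}
Suppose that $g:\RR\to\RR$ and $C>0$ satisfy
\begin{enumerate}[(i)]
\item\label{h:1} $g(0)=0$, and $g(x)\to0$ as $x\downarrow0$;
\item\label{h:2} $g(x)\ge C|x|$ for all $x$;
\item\label{h:3} $g$ is differentiable on some interval $(0,a)$, and as $x\downarrow0$ we have $\limsup g'(x)=+\infty$ and $\liminf g'(x)=-\infty$.
\end{enumerate}
Then:
\begin{enumerate}[(a)]
\item\label{c:a} $P_\lambda g(x)=\{0\}$ and $e_\lambda g(x)=x^2/(2\lambda)$ whenever $\lambda>0$ and $|x|\le C\lambda$;
\item\label{c:b} $\hat\partial g(0)\supseteq[-C,C]$ and $\partial g(0)=\RR$;
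\item\label{c:c} $g$ is not prox-regular at $0$ for $\bar v=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{c:a}: For $w\ne0$ and $|x|\le C\lambda$,
\[
g(w)+\frac{(w-x)^2}{2\lambda}-\frac{x^2}{2\lambda}\ \ge\ \Big(C-\frac{|x|}{\lambda}\Big)|w|+\frac{w^2}{2\lambda}\ >\ 0 .
\]

\ref{c:b}: If $|v|\le C$, then $g(x)\ge vx$ for all $x$, so $v\in\hat\partial g(0)$. Now let $v\in\RR$ be arbitrary. Derivatives have the intermediate value property (Darboux's theorem), so \ref{h:3} provides $x^\nu\downarrow0$ with $v=g'(x^\nu)\in\hat\partial g(x^\nu)$. By \ref{h:1}, $g(x^\nu)\to g(0)$, and hence $v\in\partial g(0)$.

\ref{c:c}: Take this sequence for $v=0$. If $g$ were prox-regular at $0$ for $0$, then \eqref{e:pr} with $x=x^\nu$ and $x'=0$ would give $Cx^\nu\le g(x^\nu)\le\frac\rho2(x^\nu)^2$ for all large $\nu$. This is impossible, since $x^\nu\downarrow0$.
\end{proof}

\begin{remark}\label{r:need}
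Without right continuity, both \ref{c:b} and \ref{c:c} can fail. Let $h(x):=-x$ for $x\le0$ and $h(x):=x+2+\sin\frac1x$ for $x>0$. This lsc function vanishes at $0$ and satisfies \ref{h:2} with $C=1$, as well as \ref{h:3}. We have $\partial h(x)=\{-1\}$ for $x<0$ and $\hat\partial h(0)=[-1,\infty)$. Since $h>1$ on $(0,\infty)$, positive points contribute nothing to $\partial h(0)$, which therefore equals $[-1,\infty)$. For the same reason, when $\bar x=\bar v=0$ and $\varepsilon=1$, inequality \eqref{e:pr} is required only for $x=0$ and $|v|<1$. There it holds with $\rho=0$, so $h$ is prox-regular at $0$ for $0$.
\end{remark}

The explicit family of Jasper and Wang is continuous, so the added hypothesis does not affect it.

\begin{example} \cite[Example 4.2]{JW}.
For $c>1$ and $k\ne0$, let $g(0):=0$ and $g(x):=|x|\big(c+\sin\frac1{kx}\big)$ for $x\ne0$. The bounds $(c-1)|x|\le g(x)\le(c+1)|x|$ give \ref{h:1} and \ref{h:2}. For $x>0$ and $t:=1/(kx)$ we have $g'(x)=c+\sin t-t\cos t$. At $t=j\pi$, with $j$ an integer of the same sign as $k$, this equals $c-(-1)^jj\pi$, which gives \ref{h:3}. By Theorem~\ref{t:corrected}, $g$ satisfies the conclusions of Fact~\ref{f:rw} at $\bar x=0$ for every $\lambda>0$, yet it is not prox-regular there for $\bar v=0$.
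\end{example}

\end{document}
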